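# DIRECT MULTISEARCH WITH A RELAXED FILTER COMPUTES THE EXACT PARETO SET OF SMOOTH CONVEX INTEGER PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Direct multisearch (DMS) polls around the members of a list of nondominated points. When the variables are restricted to a mesh in a bounded region, the Pareto set is finite, and one can ask whether polling finds all of it. With the usual dominance filter it need not, whatever finite set of poll directions is used, even for two well-conditioned strongly convex objectives.

We prove that the $2n$ coordinate directions suffice once the filter is relaxed. For any number of convex objectives with a known Lipschitz constant for the gradients, and a known compact convex feasible region, the modified method terminates with exactly the Pareto set of the mesh, from any starting point. It evaluates only points within half a mesh step of the feasible region in each coordinate.

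The proof rests on a connectedness theorem that needs no derivatives. Every Pareto point of a mesh is connected to the continuous weak Pareto set through points that are weakly Pareto optimal on their own translate of a mesh $n$ times coarser. The factor $n$ is best possible.

For smooth strongly convex objectives on a box, we give evaluation bounds whose exponent does not depend on $n$. After an initial single objective search, one variant is optimal in the worst case among methods that evaluate what they return, up to a factor depending on $n$ and the condition number.

**Key words.** Multiobjective optimization, derivative-free optimization, direct-search methods, integer lattices, connectedness of efficient sets.

**AMS subject classifications.** 90C29, 90C56, 90C10, 52C07.

## 1. Introduction.

Direct multisearch (DMS) was introduced by Custódio, Madeira, Vaz, and Vicente [4] for multiobjective optimization (MOO) without derivatives. It was designed to obtain the Pareto front by polling, with no aggregation of the objectives. Their experiments indicated that coordinate polling alone can recover whole fronts. Their theory provides one Pareto-Clarke critical limit point, under a density assumption on the refining directions. Later work established stationarity for sets of limit points [2] and complexity bounds for criticality measures [3, 13].

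The version tested in [4] halves its step sizes until they fall below a tolerance. When started from one point, it therefore works on a finite mesh. That mesh has its own Pareto set, and so the question of generating the whole front has an exact form: *can polling find every Pareto point of the mesh?* For integer or granular variables [1], these points are the solution of the problem.

There are good reasons to expect a negative answer. Efficient sets of discrete problems are in general disconnected [7, 8], and local search with a nondominated list can stop at a set that is only locally optimal [16]. Even with one objective, the known ways of passing from local to global optimality use test sets that depend on the data [9], all primitive directions [14], or special forms of discrete convexity [15].

Exact methods accordingly use global tools. For linear and convex quadratic MOO there are generating functions [5] and branch and bound [6]. For a single convex black-box function there are underestimators [11] and a lattice algorithm that is polynomial in fixed dimension [17].

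We show that coordinate polling is nevertheless sufficient, provided that some dominated points are kept. There are three main results.

1. For continuous convex objectives on a compact convex set in $\mathbb{R}^n$, all Pareto points of a mesh are connected through points that are weakly Pareto optimal on translates of a mesh $n$ times coarser. No smaller factor works (Theorems 4.2 and 4.3).
2. If the gradients have a known Lipschitz constant and the feasible region is known, then DMS with coordinate polling and a quadratic margin in its filter returns exactly the Pareto set of the mesh (Theorem 4.5).
3. For $m$ smooth strongly convex objectives on a box, it suffices to compare only points that are congruent modulo a suitable integer. With sufficient decrease, the exact Pareto set of a mesh of size $\alpha$ is then found in $\mathcal{O}(\alpha^{-2m})$ evaluations (Theorem 5.4). A finite-difference filter, started after a single objective coordinate search, attains the optimal worst-case order (Corollary 5.6). The constants are exponential in $n$.

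The first two results also hold for semistrictly quasiconvex objectives. To our knowledge, no such guarantee was known for a fixed set of poll directions on general smooth convex integer problems.

The proof uses three classical ideas. Passing to lower dimensional sections of a lattice-free convex set goes back to Lenstra [12]. Our rounding step is the usual bound on the covering radius by successive minima (see [10]). Connectedness of the continuous weak Pareto set is due to Warburton [18]. We prove everything that we use.

Section 2 states the algorithm, and Section 3 shows how the original filter fails. Connectedness and exactness are proved in Section 4, with a topological lemma left to the Appendix. Section 5 counts function evaluations, and Section 6 discusses what remains open.

We end this section with terminology. Let $n\ge 2$, $m\ge 1$, and $\alpha>0$, and consider

$$\min\ F(x)\equiv(f_1(x),\ldots,f_m(x))^\top\quad\text{s.t.}\quad x\in X\equiv\Omega\cap\alpha\mathbb{Z}^n .$$

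Inequalities between vectors are componentwise, and $\|\cdot\|$ is the Euclidean norm. A point $y$ *dominates* $x$ if $F(y)\le F(x)$ and $F(y)\neq F(x)$. It *strictly dominates* $x$ if $F(y)<F(x)$.

**Definition 1.1.** *The Pareto set $P(Y)$ of a set $Y$ consists of the points of $Y$ that no point of $Y$ dominates. The weak Pareto set $W$ consists of the points of $\Omega$ that no point of $\Omega$ strictly dominates.*

The goal is to compute $P(X)$. The *neighbors* of a mesh point $x$ are the points $x\pm\alpha e_j$. We call $\Omega$ a *mesh box* if $\Omega=[\ell,u]$ with $\ell,u\in\alpha\mathbb{Z}^n$ and $\ell\le u$.

## 2. Direct multisearch on a mesh.

Define the *cell* of a mesh point, and the set of mesh points with a nonempty cell, by

$$Q(x)=\{z\in\Omega:\|z-x\|_\infty\le\alpha/2\},\qquad \hat X=\{x\in\alpha\mathbb{Z}^n:Q(x)\ne\emptyset\}.$$

The algorithm evaluates $F$ only in $\hat X$. For a mesh box one has $\hat X=X$, and this is the extreme barrier approach of [4].

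The method is the coordinate instance of [4, Algorithm 2.1] with a cache, except that the filter is left unspecified. We say that a point is *eliminated* when the filter rejects it or removes it from the list.

**ALGORITHM 2.1 (DMS on a mesh).**

**Initialization.** Choose $x_0\in\hat X$ and $\alpha_0=2^q\alpha$, where $q\ge0$ is an integer. Evaluate $F(x_0)$, mark $x_0$ as tried, and set $L_0=\{(x_0;\alpha_0)\}$.

**For** $k=0,1,2,\ldots$

1. **Selection:** If all step sizes in $L_k$ are smaller than $\alpha$, stop and return the Pareto set of the feasible points in $L_k$. Otherwise choose any $(x_k;\alpha_k)\in L_k$ with $\alpha_k\ge\alpha$.
2. **Poll step:** Take in turn each point $x_k\pm\alpha_ke_j$ that belongs to $\hat X$ and has not been tried. Evaluate $F$ there and mark the point as tried. Unless the filter rejects it, add it to the list with step size $\alpha_k$ and remove the list points that it eliminates.
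3. **Step size update:** If no point was added, halve the step size of $x_k$. Call the resulting list $L_{k+1}$.

Suppose that $\Omega$ is bounded. Each point of the finite set $\hat X$ is added at most once and has its step size halved at most $q+1$ times, so the algorithm stops. Each point of the final list has been polled with step size $\alpha$. Hence

$$\text{all neighbors in }\hat X\text{ of the points of the final list have been tried.}\tag{2.1}$$

We consider three filters. Below, $\nu$ is a Lipschitz constant for the gradients of the objectives.

**The margin filter.** A point $y$ eliminates $x$ when

$$f_i(y)<f_i(x)-(n+1)\nu\|y-x\|^2\ \text{ for all } i,\qquad\text{and}\qquad Q(x)+n(y-x)\subseteq\Omega .\tag{2.2}$$

A trial point is rejected when a list point eliminates it. Thus a sufficient decrease is required in order to discard a point, whereas in [4] it is required in order to accept one.

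The inclusion in (2.2) may be replaced by any condition that implies it. For a mesh box, $x\in X$, and $v\in\mathbb{Z}^n$,

$$x+(n+1)\alpha v\in\Omega\quad\Longrightarrow\quad Q(x)+n\alpha v\subseteq\Omega .\tag{2.3}$$

Indeed, if $z\in Q(x)$ and $v_j\ne0$, then $z_j+n\alpha v_j$ lies between $z_j$ and $x_j+(n+1)\alpha v_j$.

**The residue filter.** Fix an integer $M\ge1$ and a number $\rho\ge0$. Call $x$ and $y$ *congruent* if $y-x\in M\alpha\mathbb{Z}^n$. A trial point $x$ is rejected if some congruent list point $y$ satisfies $f_i(y)\le f_i(x)+\rho$ for all $i$. An accepted point removes the congruent list points that it dominates.

This is the filter of [4] applied separately in each residue class. For $\rho=0$ it only compares values of the same objective.

**The difference filter.** Let $\Omega$ be a mesh box. At a trial point $x$, compute one-sided difference approximations $g_i$ of $\nabla f_i(x)$ from feasible neighbors, setting to zero the components with $\ell_j=u_j$. This takes at most $n$ further evaluations, and those neighbors are not thereby marked as tried. Reject $x$ if some $v\in\mathbb{Z}^n$ satisfies

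$$x+(n+1)\alpha v\in\Omega\qquad\text{and}\qquad g_i^\top v<-(n+\tfrac12)\nu\alpha\|v\|^2\ \text{ for all } i.\tag{2.4}$$

List points are never removed. Deciding (2.4) is a convex quadratic integer problem that requires no evaluation of $F$.

## 3. A worked example.

We first show that enlarging the poll set does not repair the original filter. Let $\alpha=1$, $n=3$, and $m=2$, and let $R\ge20$ be an integer. With $t_+=\max\{t,0\}$ and $a=(R+1,-R,2R^2)^\top$, define

$$g(s,w)=-s+\frac{s^2+w^2}{10}+100\left[(w-0.8s)_+^2+(-w-0.8s)_+^2+(s-1.75)_+^2\right],$$

$$f_{1,2}(x)=R^2g(x_1/R,x_2/R)+(a^\top x/R^2)^2\pm3R^2a^\top x .$$

Both objectives are strongly convex and have Lipschitz gradients, with constants independent of $R$. For $x\in\mathbb{Z}^3$ write $(s,w)=(x_1,x_2)/R$.

**The origin is a Pareto point.** We have $F(0)=0$ and $g\ge-2$. If $a^\top x\ne0$, then $\max_if_i(x)\ge R^2$. If $a^\top x=0$, then $s$ is an integer and $w=s(1+1/R)+2x_3$, which leaves three cases.

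- If $s\le0$, then $g(s,w)>0$ unless $x=0$.
- If $s=1$, then $|w|\ge0.95$ and $g(s,w)\ge1.25$.
- If $s\ge2$, then $g(s,w)\ge4.25$.

So the origin is nondominated, and $\max_if_i(x)\ge R^2$ for every integer point with $x_1>0$.

**A wide slab is dominated.** Suppose that $0.4R\le x_1\le0.6R$. Let $y=x+(R,R+1,0)^\top+j(0,2R,1)^\top$, with the integer $j$ chosen so that $|y_2|\le R$. Then $a^\top y=a^\top x$, and

$$g(y_1/R,y_2/R)\le-1.4+0.356<-0.6\le g(s,w).$$

Hence $y$ strictly dominates $x$.

**The list stalls.** Let $H=\{x\in\mathbb{Z}^3:x_1\ge0.4R\}$. Since the objectives are coercive, $P(H)$ is finite and each remaining point of $H$ is dominated by a member of $P(H)$. By the previous paragraph, $x_1>0.6R$ on $P(H)$.

Take a mesh box containing $P(H)$ and the origin, and start the original DMS from the list $P(H)$, with no search step. Suppose that the poll displacements are integer vectors of length at most $R/5$. Then every poll point lies in $H$, and no point ever enters the list. The origin is missed, and every returned point is worse than it by at least $R^2$ in some objective. Since $R$ is arbitrary, this happens for any finite set of displacements.

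## 4. Convergence analysis.

The connectedness theorem uses only the first of the following assumptions.

**Assumption 4.1.** *The set $\Omega$ is nonempty, compact, and convex. Each $f_i$ is continuous and semistrictly quasiconvex on $\Omega$, that is,*

$$f_i((1-\theta)x+\theta y)\le\max\{f_i(x),f_i(y)\}\qquad(x,y\in\Omega,\ 0<\theta<1),$$

*with strict inequality when $f_i(x)\ne f_i(y)$.*

**Assumption 4.2.** *Each $f_i$ has a $\nu$-Lipschitz gradient on an open convex set containing $\Omega\cup\hat X$.*

Assumption 4.1 covers continuous convex objectives and their continuous strictly increasing transformations.

### 4.1. Translated meshes.

The example shows that one cannot travel through Pareto points of the mesh only. We therefore judge each point of $\Omega$ against a mesh translated so as to pass through it.

**Definition 4.1.** *For $t>0$, let $E(t)$ be the set of points $z\in\Omega$ that are not strictly dominated by any point of $\Omega\cap(z+t\mathbb{Z}^n)$.*

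Note that $W\subseteq E(t)$ for every $t$, and that $P(X)\subseteq E(\alpha)$.

The idea of the next proof is as follows. The points that strictly dominate a Pareto point of the mesh form a convex set containing no mesh point. Such a set cannot have long chords in a full set of independent mesh directions. All the directions in which a long step can improve are therefore confined to a proper subspace. We move towards $W$ while remaining optimal along that subspace, and we repeat the argument inside it.

**Theorem 4.2.** *Let Assumption 4.1 hold, and let $t>0$ and $M\ge n$. Then $E(t)$ is contained in a single connected component of $E(Mt)$.*

*Proof.* By scaling, take $t=1$. The set $W\subseteq E(M)$ is connected by Lemma A.1. It therefore suffices to join each $x\in E(1)$ to $W$ by a connected subset of $E(M)$. Translate so that $x=0$, and set

$$\phi(z)=\max_i\,(f_i(z)-f_i(0)),\qquad K=\{z\in\Omega:\phi(z)<0\}.$$

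The set $K$ is convex, and $K\cap\mathbb{Z}^n=\emptyset$ because $0\in E(1)$. Applying Assumption 4.1 to each component gives

$$z\in\Omega,\quad\phi(z)\le0,\quad y\in K,\quad0<\theta\le1\quad\Longrightarrow\quad z+\theta(y-z)\in K.\tag{4.1}$$

*A chain of subspaces.* Let $V_0=\mathbb{R}^n$. Given $V_j$, let $V_{j+1}$ be the span of all $v\in\mathbb{Z}^n\cap V_j$ for which

$$z+Mv\in K\quad\text{for some }z\in\Omega\cap V_j\text{ with }\phi(z)\le0.\tag{4.2}$$

We claim that $V_{j+1}\ne V_j$ whenever $k=\dim V_j\ge1$.

Suppose not. Then $V_j$ has a basis $v_1,\ldots,v_k$ of integer vectors that satisfy (4.2), with corresponding points $z_1,\ldots,z_k$. Write $\frac1k\sum_lz_l=\sum_lc_lv_l$, and choose integers $b_l$ with $0<b_l-c_l\le1$. Then

$$\sum_{l=1}^kb_lv_l=\frac1k\sum_{l=1}^k\big(z_l+k(b_l-c_l)v_l\big).$$

Since $0<k(b_l-c_l)\le n\le M$, each of the $k$ points on the right belongs to $K$ by (4.1). So does their average. But the left side is an integer vector, a contradiction. This proves the claim, and hence $V_r=\{0\}$ for some $r\le n$.

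*Joining consecutive minimizers.* Let $p_j$ minimize $\phi$ over $\Omega\cap V_j$. Then $p_0\in W$ and $p_r=0$. For $j<r$ and $\theta\in[0,1]$, let $A_j(\theta)$ be the set of minimizers of $\phi$ over $\Omega\cap(\theta p_j+V_{j+1})$. By Lemma A.1, the set

$$\Gamma_j=\bigcup_{0\le\theta\le1}A_j(\theta)$$

is connected. It contains $p_j\in A_j(1)$ and $p_{j+1}\in A_j(0)$. Thus $\Gamma_0\cup\cdots\cup\Gamma_{r-1}$ is a connected set joining $x$ to $W$.

*These sets lie in $E(M)$.* Let $z\in A_j(\theta)$. Then $z\in V_j$ and $\phi(z)\le\phi(\theta p_j)\le0$. Suppose that $z+Mv\in\Omega$ strictly dominates $z$, with $v\in\mathbb{Z}^n$. Then

$$\phi(z+Mv)<\phi(z)\le0.\tag{4.3}$$

For each $l\le j$ we have $z\in V_l$. Hence, by (4.2), $v\in V_l$ implies $v\in V_{l+1}$. Starting from $v\in V_0$, we obtain $v\in V_{j+1}$. So $z+Mv$ lies in $\Omega\cap(\theta p_j+V_{j+1})$, and (4.3) contradicts $z\in A_j(\theta)$. □

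The factor $n$ entered only through the average of at most $n$ points. It cannot be reduced.

**Theorem 4.3.** *For every $n\ge2$, $m\ge1$, and real $M$ with $0<M<n$, there is a problem with linear objectives, satisfying Assumption 4.1, in which $E(1)$ is not contained in a connected component of $E(M)$.*

*Proof.* Put $h=(n-M)/2$ and $\epsilon=\min\{1/n,\,Mh^{n-1}/n^n\}$. Write $s(z)=\sum_jz_j$ and $\pi(z)=\prod_jz_j$. Let every objective be $-s(z)$, and let

$$\Omega=\{z\ge0:\ s(z)\le M+h,\ \ \pi(z)^{1/n}\ge\epsilon\,s(z)\}.$$

This set is compact, and it is convex because the geometric mean is concave.

A nonzero point of $\Omega$ has positive coordinates whose sum is less than $n$. So the origin is the only integer point of $\Omega$, and $0\in E(1)$. The point with all coordinates equal to $(M+h)/n$ belongs to $W\subseteq E(1)$. Any connected subset of $\Omega$ containing both points contains some $z$ with $s(z)=h$.

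Let $z_j$ be the smallest coordinate of such a point, so that $0<z_j\le\pi(z)^{1/n}$. Then

$$\pi(z+Me_j)\ge M\pi(z)/z_j\ge M\pi(z)^{(n-1)/n}\ge M(\epsilon h)^{n-1}\ge(\epsilon n)^n .$$

Since $s(z+Me_j)=M+h<n$, the point $z+Me_j$ is feasible. It strictly dominates $z$, and so $z\notin E(M)$. □

### 4.2. Convergence results.

For $\Gamma\subseteq\Omega$, let $N(\Gamma)=\{x\in\hat X:Q(x)\cap\Gamma\neq\emptyset\}$. Coordinate polling follows any connected set whose cells are spared by the filter.

**Lemma 4.4.** *Let $\Omega$ be compact and $\Gamma\subseteq\Omega$ be connected. Suppose that a run of Algorithm 2.1 tries some point of $N(\Gamma)$ and eliminates no point of $N(\Gamma)$. Then the final list contains $N(\Gamma)$. If also $P(X)\subseteq\Gamma$, the algorithm returns $P(X)$.*

*Proof.* A tried point of $N(\Gamma)$ belongs to the final list, so its neighbors in $\hat X$ are tried, by (2.1). For $z\in\Gamma$, the set $N(\{z\})$ is a product of sets of one or two consecutive mesh values. Hence either all of its points are tried or none is.

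Consider the union of the cells of the tried points of $N(\Gamma)$, and the union of the cells of the untried ones. These two closed sets cover $\Gamma$ and have no common point in $\Gamma$. The first meets $\Gamma$, so by connectedness there is no untried point in $N(\Gamma)$.

If $P(X)\subseteq\Gamma$, then $P(X)\subseteq N(\Gamma)$ lies in the final list. Every other point of the finite set $X$ is dominated by a point of $P(X)$, which proves the last statement. □

We can now state the main result on DMS.

**Theorem 4.5.** *Let Assumptions 4.1 and 4.2 hold. For every $x_0\in\hat X$ and every choice of poll centers, Algorithm 2.1 with the margin filter terminates and returns exactly $P(X)$.*

*Proof.* Suppose that $y$ eliminates $x$. Let $d=y-x$ and $z\in Q(x)$. Since $\|d\|\ge\alpha$, we have $\|z-x\|\le\sqrt n\,\|d\|/2$. Assumption 4.2 then gives

$$\nabla f_i(z)^\top d\le f_i(y)-f_i(x)+\tfrac\nu2(1+\sqrt n)\|d\|^2 .$$

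By (2.2), $z+nd\in\Omega$ and, for every $i$,

$$f_i(z+nd)-f_i(z)\le n\nabla f_i(z)^\top d+\tfrac\nu2n^2\|d\|^2<n\nu\|d\|^2\left(\frac{1+\sqrt n+n}2-(n+1)\right)\le0 .$$

Together with Assumption 4.1, this shows that

$$z\notin E(n\alpha),\qquad z+d\in Q(y),\qquad f_1(z+d)<f_1(z).\tag{4.4}$$

By Theorem 4.2, some component $\Gamma$ of $E(n\alpha)$ contains $E(\alpha)$, and hence both $P(X)$ and $W$. By the first part of (4.4), no point of $N(\Gamma)$ is eliminated. In view of Lemma 4.4, it remains to show that some point of $N(\Gamma)$ is tried.

Let $\bar z$ minimize $f_1$ over the union of the cells of all tried points. Only tried points eliminate others. By the last two parts of (4.4), no point of $N(\{\bar z\})$ is therefore eliminated. Lemma 4.4, applied to $\{\bar z\}$, shows that all points of $N(\{\bar z\})$ are tried.

Their cells cover a neighborhood of $\bar z$ in $\Omega$. So $\bar z$ is a local minimizer of $f_1$ on $\Omega$, and a global one by Assumption 4.1. Hence $\bar z\in W\subseteq\Gamma$, and a point of $N(\Gamma)$ has been tried. □

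The margin depends neither on the number of objectives nor on any condition number. The feasible region may have empty interior, and the feasible mesh points may be arbitrarily many steps apart.

## 5. The number of function evaluations.

A relaxed filter is useful only if it keeps few points. For comparison, consider an additive tolerance of order $\alpha$ in the dominance test, which is what plain rounding would suggest. For the two objectives $\|x\pm e_1\|^2$, all mesh points with $|x_1|\le1$ and $x_2^2+\cdots+x_n^2\le\alpha$ have values within $\alpha$ of the front. Their number is of order $\alpha^{-(n+1)/2}$. We now show that our exponents do not depend on $n$.

**Assumption 5.1.** *The set $\Omega$ is a mesh box, Assumption 4.2 holds, and each $f_i$ is $\mu$-strongly convex on $\Omega$, where $0<\mu\le\nu$. The integer $M$ satisfies $M\ge4n\nu/\mu$.*

We write $\Delta=\max_i(\max_\Omega f_i-\min_\Omega f_i)$. We will use the inequalities $\|v\|\le\|v\|_1\le\|v\|^2$, valid for $v\in\mathbb{Z}^n$.

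### 5.1. Stationary mesh points.

**Definition 5.1.** *For $\sigma\ge0$, let $S_\sigma$ be the set of $x\in X$ such that*

$$\max_i\nabla f_i(x)^\top v\ge-\sigma\alpha\|v\|^2\quad\text{for all }v\in\mathbb{Z}^n\text{ with }x+(n+1)\alpha v\in\Omega .$$

The next two lemmas show that these points suffice to connect $P(X)$, and that each of them is a Pareto point of its residue class.

**Lemma 5.2.** *Let Assumption 5.1 hold. Suppose that $\bar x\in X$ satisfies $f_1(y)\ge f_1(\bar x)-\nu\alpha^2/2$ for all its neighbors $y\in X$. Then there is a connected set $\Gamma'\subseteq\Omega$ that contains $\bar x$ and $P(X)$ and satisfies $N(\Gamma')\subseteq S_{n\nu}$.*

*Proof.* Put $\xi_j=\partial_jf_1(\bar x)$ if $\bar x-\alpha\,\mathrm{sign}(\partial_jf_1(\bar x))e_j\in\Omega$, and $\xi_j=0$ otherwise. The hypothesis and Assumption 4.2 give $\|\xi\|_\infty\le\nu\alpha$.

For $\theta\in[0,1]$, let $z(\theta)$ minimize $f_1(z)-\theta\xi^\top z$ over $\Omega$. By strong convexity this is a continuous path, and $z(0)\in W$. The point $\bar x$ satisfies the optimality conditions for $\theta=1$, so $z(1)=\bar x$.

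Let $\Gamma$ be the component of $E(n\alpha)$ that contains $E(\alpha)$, and let $\Gamma'$ be its union with the path. This set is connected and contains $\bar x$ and $P(X)$.

Let $z\in Q(x)\cap\Gamma'$, and let $v\in\mathbb{Z}^n$ satisfy $x+(n+1)\alpha v\in\Omega$. Then $z+n\alpha v\in\Omega$ by (2.3). There are two cases.

- If $z\in\Gamma$, then $f_i(z+n\alpha v)\ge f_i(z)$ for some $i$. Hence $\nabla f_i(z)^\top v\ge-\frac n2\nu\alpha\|v\|^2$.
- If $z=z(\theta)$, then $\nabla f_1(z)^\top v\ge\theta\xi^\top v\ge-\nu\alpha\|v\|^2\ge-\frac n2\nu\alpha\|v\|^2$.

Replacing $z$ by $x$ changes these directional derivatives by at most $\frac{\sqrt n}2\nu\alpha\|v\|^2$. Hence $x\in S_{n\nu}$. □

**Lemma 5.3.** *Let Assumption 5.1 hold. If $x\in S_{(n+1)\nu}$ and $y\in X\setminus\{x\}$ is congruent to $x$, then $f_i(y)>f_i(x)+\nu\alpha^2$ for some $i$.*

*Proof.* Write $y=x+M\alpha v$. Since $M\ge n+1$, we have $x+(n+1)\alpha v\in\Omega$. Definition 5.1 and strong convexity give an index $i$ with

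$$f_i(y)-f_i(x)\ge M\alpha^2\|v\|^2\big(\mu M/2-(n+1)\nu\big)\ge M(n-1)\nu\alpha^2>\nu\alpha^2 .\qquad\square$$

### 5.2. Polling with the residue filter.

**Theorem 5.4.** *Let Assumption 5.1 hold, and let $0\le\rho\le\nu\alpha^2/2$. For every $x_0\in X$ and every choice of poll centers, Algorithm 2.1 with the residue filter returns exactly $P(X)$. If $\rho>0$, the number of evaluations of $F$ is at most*

$$1+2n(q+1)M^n(1+\Delta/\rho)^m .$$

*Proof.* The smallest value of $f_1$ on the list never increases. Once a point $y$ has been tried, this value is at most $f_1(y)+\rho$. By (2.1), a minimizer $\bar x$ of $f_1$ on the final list therefore satisfies the hypothesis of Lemma 5.2.

By Lemma 5.3, no point of $N(\Gamma')\subseteq S_{n\nu}$ is eliminated. Since $\bar x\in N(\Gamma')$ has been tried, Lemma 4.4 shows that the output is $P(X)$.

After a point $y$ enters the list, the list always contains a congruent point $y'$ with $F(y')\le F(y)$. Any later congruent trial point $x$ with $\|F(x)-F(y)\|_\infty\le\rho$ is thus rejected. So at most $(1+\Delta/\rho)^m$ points enter the list from each of the at most $M^n$ classes. Each of them generates at most $2n(q+1)$ trial points. □

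For a fixed problem, $q=0$, and $\rho=\nu\alpha^2/2$, the bound is $\mathcal{O}(\alpha^{-2m})$. The exponent $2m$ is the one that appears in [3, 13] for approximate criticality in the nonconvex case.

For $\rho=0$, the filter is invariant under strictly increasing transformations of the individual objectives. Exactness then holds whenever Assumption 5.1 is satisfied after such transformations, which need not be known.

### 5.3. Polling with the difference filter.

The difference filter lets us bound the cost by the sizes of discrete Pareto fronts of the same objectives. Let $\mathcal{C}$ be the collection of the at most $M^n$ residue classes of $X$.

**Theorem 5.5.** *Let Assumption 5.1 hold. Let $q=0$, and suppose that no neighbor of $x_0$ in $X$ has a smaller value of $f_1$. Then Algorithm 2.1 with the difference filter returns exactly $P(X)$, using at most $1+2n(n+1)|S_{(n+1)\nu}|$ evaluations. Moreover,*

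$$|S_{(n+1)\nu}|\le\min\left\{\sum_{Y\in\mathcal{C}}|F(P(Y))|,\ \ M^n\Big(1+\frac{2\Delta}{\nu\alpha^2}\Big)^{m-1}\right\}.$$

*Proof.* Each difference quotient has error at most $\nu\alpha/2$. Hence $|(g_i-\nabla f_i(x))^\top v|\le\nu\alpha\|v\|^2/2$ for all $v\in\mathbb{Z}^n$ with $x+(n+1)\alpha v\in\Omega$. The filter therefore accepts all trial points in $S_{n\nu}$ and rejects all those outside $S_{(n+1)\nu}$.

Lemma 5.2 with $\bar x=x_0$ and Lemma 4.4 show that $x_0\in S_{n\nu}$ and that the output is $P(X)$. Each list point generates at most $2n$ trial points, and each trial costs at most $n+1$ evaluations.

By Lemma 5.3, the points of $S_{(n+1)\nu}$ in a class $Y$ belong to $P(Y)$ and have distinct objective vectors. This gives the first term of the minimum.

For two distinct such points $x$ and $y$, the same lemma shows that $F(y)-F(x)$ has one component above $\nu\alpha^2$ and one below $-\nu\alpha^2$. So the vectors $(f_i-f_m)_{i<m}$ at $x$ and $y$ differ by more than $\nu\alpha^2$ in some component. Each component ranges over an interval of length at most $2\Delta$, which gives the second term. □

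Now fix $n$, $m$, $\mu$, and $\nu$. Let $\mathcal{F}_T$ be the class of problems with $\mu$-strongly convex objectives and $\nu$-Lipschitz gradients on $\mathbb{R}^n$, posed on mesh boxes with at most $T$ points per side and any mesh size. Let $\Phi(T)$ be the largest value of $|F(P(X))|$ in this class.

**Corollary 5.6.** *Let $M=\lceil4n\nu/\mu\rceil$. From a starting point as in Theorem 5.5, and with $q=0$, Algorithm 2.1 with the difference filter solves every problem in $\mathcal{F}_T$ with at most*

$$1+2n(n+1)M^n\,\Phi(T)$$

*evaluations. Any method that returns the entire front $F(P(X))$, and returns only vectors that it has evaluated, needs at least $\Phi(T)$ evaluations on some problem in $\mathcal{F}_T$.*

*Proof.* After a translation, each residue class defines a problem in $\mathcal{F}_T$ with mesh size $M\alpha$. The upper bound then follows from Theorem 5.5. The lower bound is the size of the output. □

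A suitable starting point is obtained by coordinate search on $f_1$. The corollary counts neither that search nor the arithmetic work of deciding (2.4).

## 6. Conclusions.

For smooth convex problems on a mesh, coordinate polling can generate the entire Pareto set, exactly and in finitely many steps. With the usual filter, no finite set of directions guarantees this. With a quadratic margin, the coordinate directions do. The reason is a connectedness property of translated meshes that holds precisely from the coarsening factor $n$ onwards.

The results have several limitations. Although Theorem 4.2 allows nonsmooth objectives, the algorithms need a bound on the curvature, and general convex constraints must be known and slightly relaxable. The evaluation bounds cover only strongly convex problems on boxes, with the residue or the difference filter, and their constants are exponential in $n$. For the margin filter we have proved exactness, but no bound better than $|\hat X|$. We have not tested the filters numerically.

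Theorem 4.3 settles the coarsening factor in general. It leaves open whether the margin in (2.2) must grow with $n$ for smooth problems on boxes.

## Appendix A. Connected families of minimizers.

The following facts are standard. The first is essentially the result of [18].

**Lemma A.1.** *Let Assumption 4.1 hold, and for $c\in\mathbb{R}^m$ put $\phi_c(z)=\max_i(f_i(z)-c_i)$.*

1. *The set $W$ is nonempty and connected.*
2. *Suppose that $0,p\in\Omega$, and let $V$ be a subspace. Let $A(\theta)$ be the set of minimizers of $\phi_c$ over $\Omega\cap(\theta p+V)$. Then $\bigcup_{0\le\theta\le1}A(\theta)$ is connected.*

*Proof.* Consider any family $B(\theta)$, $0\le\theta\le1$, of nonempty convex subsets of $\Omega$ with a closed graph. Its union is compact, and we claim that it is connected. If it were split into two disjoint nonempty compact sets, each $B(\theta)$ would lie in one of them. The two corresponding sets of parameters would be closed, disjoint, and nonempty, and would cover $[0,1]$. This is impossible.

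For the first statement, note that every minimizer of $\phi_c$ over $\Omega$ belongs to $W$, and that each $w\in W$ minimizes $\phi_{F(w)}$. Given $w,w'\in W$, let $B(\theta)$ be the set of minimizers for $c=(1-\theta)F(w)+\theta F(w')$. These sets are nonempty and convex, and their graph is closed by continuity. Their union is a connected subset of $W$ that contains $w$ and $w'$.

For the second statement, the sets $A(\theta)$ are nonempty and convex, so we need only check the graph. Let $\theta_k\to\theta$ and $z_k\to z$, with $z_k\in A(\theta_k)$. Then $z\in\Omega\cap(\theta p+V)$. Given any $y$ in this section, define

$$y_k=\begin{cases}y+\dfrac{\theta_k-\theta}{1-\theta}\,(p-y)&\text{if }\theta_k>\theta,\\[2mm](\theta_k/\theta)\,y&\text{if }\theta_k<\theta,\\[1mm] y&\text{if }\theta_k=\theta.\end{cases}$$

Then $y_k\in\Omega\cap(\theta_kp+V)$ and $y_k\to y$. Passing to the limit in $\phi_c(z_k)\le\phi_c(y_k)$ gives $z\in A(\theta)$. □
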